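# Energy Limits of Diffusion-Based Feedback Control of Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elamvazhuthi, Gadginmath and Pasqualetti showed that a controllable driftless system can exactly reverse an isotropic diffusion, although the noise acts in directions that the inputs do not. We bound the control energy that this requires. We consider systems on $\mathbb R^d$ whose Lie brackets of length at most $r$ span, under a growth condition, and compactly supported target densities of Hölder class $C^s$. For $2\le r\le 8$, finite energy is guaranteed when $s>2r-2$ and can fail when $s<2r-2$. For $r\ge13$, no amount of smoothness suffices: the chained system has an explicit $C^\infty$ target for which every reversing feedback has infinite energy. For smooth targets, the worst-case blow-up exponent of the control power at the terminal time is $(5-2\sqrt6)r+O(1)$. Our upper and lower bounds on it differ by less than $1/2$ for every $r\ge9$. Whether smooth targets always have finite energy for $9\le r\le12$ is left open.

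## I. Introduction

Denoising diffusion turns feedback design into a tracking problem. A target density is blurred by noise, and a feedback law is chosen so that the state density retraces the blurring backwards. Algorithm 1 of [1] uses isotropic noise, which requires no knowledge of the system. Its authors prove that a controllable driftless system can follow the reversed densities until time $T-\epsilon$. They also show that one can take $\epsilon=0$ when the target lies in the domain of the Neumann Laplacian, as every $C^2$ target supported in the interior does.

These results bound only the first moment of the control. When noise and control share their channels on a compact state space, the second moment is also harmless, since the energy of the score feedback equals the drop in entropy. This paper asks whether the realization theorem for Algorithm 1 can be improved to finite energy. The answer depends on the step $r$ of the system and on the way the target vanishes.

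### A. Contribution

The setting is that of Section II: Brownian noise, exact tracking, and compactly supported targets.

1. **Lower bounds for all feedback laws.** For the chained system of step $r$, we construct $C^s$ targets whose control power blows up with exponent at least $r-s/2$. We also construct $C^\infty$ targets whose exponent grows linearly in $r$ and exceeds $1$ from $r=13$ on (Theorem IV.1).
2. **An upper bound for general systems.** Under Assumption II.1, the first family is optimal up to smoothness $(4\sqrt6-8)r+O(1)$. For $r\ge 9$ and greater smoothness, the exponent of the second family is optimal to within $1/2$ (Theorem IV.2 and Corollary IV.3).
3. **Sharp smoothness thresholds.** The critical smoothness for finite energy is $2r-2$ when $r\le8$. If the noise schedule may be chosen freely, it is $2r-4$ when $r\le18$ (Corollaries IV.4 and IV.5). Both nonlinear test systems of [1] fall in these ranges.

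*Comparison with prior work on density control.* The nonholonomic Moser theorem of Khesin and Lee [2] gives exact tracking of smooth positive densities on a closed manifold. Our difficulty is that the density loses positivity at the terminal time. The diffusion generated by the control fields is studied as an entropy gradient flow in [2], [3]. Erbar and Juillet [4] study the transport cost of moving the Heisenberg heat kernel in a nonhorizontal direction. The elementary estimate in Lemma A.1 bounds our cost by the higher-order Fisher information of [5], [6]. As used there it gives the exponent $r/2$ for smooth targets, against the true worst-case value of about $0.101r$.

*Recent work on time-reversal based control.* Stochastic reversal is used for steering in [7], and flow-matching alternatives are developed in [8], [9]. Han and Zhu [10] give a step-dependent obstruction for a different question, the stability of optimal transport. To our knowledge, none of these works bounds the energy of reversing an isotropic diffusion.

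## II. Problem Setting and Preliminary Notions

Consider the driftless system
$$\dot x=\sum_{i=1}^m g_i(x)u_i,\qquad x\in\mathbb R^d, \tag{1}$$
with smooth $g_i$. Write $Y_i=g_i\cdot\nabla$ and $\nabla_cf=(Y_1f,\dots,Y_mf)$, and let $Y_i^*$ be the formal adjoint of $Y_i$. Throughout, $r\ge2$.

**Assumption II.1 (Step at most $r$).** Each $\partial_{x_j}$ is a linear combination, with smooth coefficients, of Lie brackets of the $g_i$ of length at most $r$. These coefficients, the $g_i$, and all their derivatives grow at most polynomially. Moreover, $|g_i(x)|\le C(1+|x|)$.

The unicycle satisfies this with $r=2$. The *chained system of step $r$*,
$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_j=x_{j-1}u_1\quad(3\le j\le r+1), \tag{2}$$
satisfies it with $d=r+1$.

A function is in $C^\sigma$ if its derivatives of order less than $\sigma$ are bounded, and those of order $\lceil\sigma\rceil-1$ are Hölder with exponent $\sigma+1-\lceil\sigma\rceil$. We denote this last seminorm by $[\,\cdot\,]_\sigma$.

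A *target* is a compactly supported probability density $p_0$. The forward process is $dX=\sqrt2\,dW$, with densities $p_t=e^{t\Delta}p_0$. Reflecting boundaries are discussed in Remark IV.6.

**Definition II.2.** A *reversing feedback* is a locally integrable map $\pi:(0,T)\times\mathbb R^d\to\mathbb R^m$ such that $p^c_t=p_{T-t}$ is a weak solution of $\partial_tp^c=\sum_iY_i^*(\pi_ip^c)$. Its *power* at time $t$ is $\int|\pi(t,x)|^2p^c_t\,dx$. Its *energy* is the integral of the power over $(0,T)$.

A reversing feedback of finite energy satisfies the integrability hypothesis of the superposition principle [11]. It therefore has a deterministic realization, in the sense of [1], on all of $[0,T]$.

**Problem II.3.** Which targets admit a reversing feedback of finite energy? How fast must the power grow near the terminal time?

Define
$$e(t)=\sup\Big\{\Big(\int f\,\Delta p_t\Big)^2:\ f\in C_c^\infty(\mathbb R^d),\ \int|\nabla_cf|^2p_t\le1\Big\}. \tag{3}$$
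The next lemma is the usual duality for the continuity equation.

**Lemma II.4 (Minimal power).** *Under Assumption II.1, every reversing feedback has power at least $e(t)$ at time $T-t$, for almost every $t$. Some reversing feedback attains equality for almost every $t$.*

The least energy on $(0,T-\epsilon)$ is thus $\int_\epsilon^Te(t)\,dt$. We measure the blow-up by
$$\beta(p_0)=\limsup_{t\to0}\frac{\log e(t)}{\log(1/t)} .$$

A *noise schedule* is a $C^1$ bijection $\tau$ of $[0,T]$ with $\tau'<0$ on $[0,T)$. The least energy needed to track $p_{\tau(t)}$ is
$$\int_0^T\tau'(t)^2e(\tau(t))\,dt\ \ge\ \frac1T\Big(\int_0^T\sqrt{e(t)}\,dt\Big)^2. \tag{4}$$

## III. Targets That Are Expensive to Reach

For the chained system and $q\in\mathbb R$, put
$$z_q(x)=\sum_{j=0}^{r-1}\frac{(q-x_1)^j}{j!}\,x_{r+1-j}.$$
Then
$$Y_1z_q=0,\qquad Y_2z_q=\frac{(q-x_1)^{r-1}}{(r-1)!},\qquad |\nabla z_q|\ge1. \tag{5}$$
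Noise changes $z_q$ freely. The controls can hardly change it while $x_1$ stays near $q$. Both constructions hold mass near such a hyperplane.

### A. Isolated bumps

Let $\rho_n=e^{-n^2}$ and $R_n=n^2\rho_n$. Let $Z_n$ be a maximal $5R_n$-separated subset of the Euclidean ball with center $(2^{-n},0,\dots,0)$ and radius $2^{-n-3}$. Fix a nonzero smooth $\psi\ge0$ supported in the unit ball. For a large $n_0$, set
$$p_0(x)=c\sum_{n\ge n_0}2^{-n}\rho_n^{s}\sum_{q\in Z_n}\psi\Big(\frac{x-q}{\rho_n}\Big). \tag{6}$$
The series converges in $C^s$, and $c$ normalizes the mass.

### B. A polynomial wedge

The coordinates $\xi=x_1$, $y=(x_2,\dots,x_r)$, $z=z_0(x)$ preserve volume. Let $\phi_1,\phi_2\ge0$ be nonzero, smooth and compactly supported, with $\phi_1=1$ near $0$. For odd $k\ge1$, set
$$p_0=c\,(z^2-\xi^2)^{k+1}\,\phi_1(\xi)\phi_1(z)\phi_2(y). \tag{7}$$
Mass near the tip of the wedge $|\xi|<z$ has two ways to move in $z$. It can stay inside, where $Y_2z$ is small, or it can cross a wall, where the density is small. The proof finds the distance from the tip at which both are expensive. This resembles the known failures of the Poincaré inequality near characteristic boundary points (see [12]). Here the walls are zeros of a smooth density, and they leak at every $t>0$.

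## IV. Analysis

The analysis has three steps.

1. **Lower bounds.** We insert explicit test functions in (3).
2. **Upper bound.** At each point, either brackets can be used cheaply on the spot, or a cheap path leads to much higher density. A bounded number of such moves suffices.
3. **Thresholds.** We compare the two bounds.

The proofs of Lemma II.4 and of the two theorems are in the Appendix.

### A. Lower bounds

**Theorem IV.1.** *Consider the chained system (2).*

*(a) For $s>0$, the $C^s$ target (6) satisfies $e(t)\ge t^{-(r-s/2)+o(1)}$ as $n\to\infty$, uniformly for $t\in[\rho_n^2,2\rho_n^2]$. For any system (1) with $m<d$, the same bound holds with $2$ in place of $r$.*

*(b) For odd $k\ge1$, the $C^\infty$ target (7) satisfies, for all small $t$,*
$$e(t)\ge c\,t^{-k(r-2-k)/(k+2r-2)} .$$

### B. Upper bound

Put
$$b_*(r)=\max_{k\ge0}\frac{k(r-k)}{k+2r-2}=\big(\sqrt{3r-2}-\sqrt{2r-2}\big)^2 .$$
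The closed form follows from the identity
$$\frac{k(r-k)}{k+2r-2}=b_*(r)-\frac{(k-k_*)^2}{k+2r-2},\qquad k_*=\sqrt{(2r-2)(3r-2)}-(2r-2)\le\frac r2. \tag{8}$$

**Theorem IV.2.** *Under Assumption II.1, every target $p_0\in C^s$ satisfies $\beta(p_0)\le\max\{b_*(r),b_0(s)\}$, where*
$$b_0(s)=\begin{cases}r-s/2,&0<s\le2r-2,\\ (2r-2)/s,&2r-2\le s\le2r.\end{cases}$$

Smoother targets are covered by the case $s=2r$.

### C. Thresholds

Let $\beta(r,s)$ be the supremum of $\beta(p_0)$ over all systems satisfying Assumption II.1 and all $C^s$ targets.

**Corollary IV.3 (Worst-case exponent).** *If $0<s\le2r-2\max\{1,b_*(r)\}$, then $\beta(r,s)=r-s/2$. If $r\ge9$ and $2r-2b_*(r)\le s\le\infty$, then*
$$b_*(r)-\tfrac12<\beta(r,s)\le b_*(r)=(5-2\sqrt6)\,r+O(1).$$

*Proof.* We have $b_*(r)\ge1$ exactly when $r\ge9$. Everything except the strict inequality is then immediate from the two theorems.

For that inequality, choose an odd $k$ with $|k-k_*|\le1$. By (8), the exponent in Theorem IV.1(b) is at least $b_*(r)-(2k+1)/(k+2r-2)$. Since $k\le r/2+1$, the loss is below $1/2$ for $r\ge15$. For $9\le r\le14$, direct evaluation gives the claim, with $k=3$ for $r\le11$ and $k=5$ otherwise. ∎

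**Corollary IV.4 (Finite energy).**

1. *If Assumption II.1 holds with $r\le8$, every $C^s$ target with $s>2r-2$ has a reversing feedback of finite energy.*
2. *For every $r$ and $0<s<2r-2$, system (2) has a $C^s$ target with no such feedback.*
3. *For $r\ge13$, system (2) has a $C^\infty$ target with no such feedback.*

*Proof.* In case 1, Theorem IV.2 gives $\beta(p_0)<1$. In case 2, the integral of $e$ over $[\rho_n^2,2\rho_n^2]$ tends to infinity. In case 3, take $k=5$ and note that $5(r-7)/(2r+3)>1$. ∎

**Corollary IV.5 (Free noise schedule).** *If Assumption II.1 holds with $r\le18$, every $C^s$ target with $s>2r-4$ can be reached with finite energy under some noise schedule. For system (2), no schedule gives finite energy for the target (6) when $0<s<2r-4$, or for the smooth target (7) with $k=9$ when $r\ge23$.*

*Proof.* For $r\le18$ we have $b_*(r)<2$, so $\beta(p_0)<2$. Take $\tau(t)=T(1-t/T)^q$ with $q$ large. In the other two cases the exponent in Theorem IV.1 exceeds $2$, so the right side of (4) is infinite. ∎

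**Remark IV.6 (Reflecting boundaries).** Theorem IV.1 also holds for the reflected Brownian motion used in [1]. The domain can be any smooth bounded open set that contains the fixed compact set carrying the target and the test functions. On that set the reflected and free densities differ by $O(t^N)$ for every $N$, because their difference solves the heat equation with zero initial data. This error is negligible in the proof.

## V. Examples

For the two nonlinear systems simulated in [1], the critical smoothness is as follows.

| System | Step | Fixed schedule | Free schedule |
|---|---|---|---|
| Unicycle | 2 | $s=2$ | every $s>0$ suffices |
| Five-dimensional chained system | 4 | $s=6$ | $s=4$ |

The five-dimensional system therefore has a $C^5$ target that needs infinite energy. It also has a $C^3$ target that needs infinite energy under every schedule. Both meet the regularity condition on the target under which [1] obtains $\epsilon=0$.

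In dimension $14$, the polynomial $(z^2-\xi^2)^6$ times a bump function forces $e(t)\ge ct^{-30/29}$.

If only an open target *set* is prescribed, these obstructions can be avoided. Take $p_0=c\varphi^{2r}$, with $\varphi$ smooth and compactly supported in the set. Then $|D^jp_0|\le C\sqrt{p_0}$ for $j\le r$. Cauchy–Schwarz gives $|D^jp_t|^2\le Cp_t\,e^{t\Delta}\mathbf 1_{\operatorname{supp}\varphi}$, so $e(t)$ is bounded by (9) below.

## VI. Conclusion

Exact reversal of isotropic noise cannot in general be achieved with finite energy. For steps up to $8$, the smoothness that restores finite energy is determined apart from the endpoint $s=2r-2$. From step $13$ on, smoothness does not restore it. The first step at which a smooth target can fail lies between $9$ and $13$, and we have not determined it. Our upper bound is proved on $\mathbb R^d$ and gives a measurable feedback. The cost of approximate tracking is not addressed.

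## Appendix

### A. Minimal power and a bracket estimate

Fix $t$ and write $w=p_t$. For a vector field $F$, set
$$\|F\|_*=\sup\Big\{\Big|\int F\cdot\nabla f\Big|:\ f\in C^\infty_c,\ \int|\nabla_cf|^2w\le1\Big\},$$
so that $e(t)=\|\nabla w\|_*^2$. For small $t$, let $\delta=\sqrt t/\log(1/t)$.

If $p_0\in C^s$, then $\|w\|_{C^s}\le C$, and $\{w\ge\delta^s\}$ lies in a fixed compact set. Moreover,
$$|D^jw|\le C_j\delta^{-j}(w+\delta^s). \tag{H}$$
Indeed, the heat kernel satisfies $|D^jG_t(v)|\le C\delta^{-j}G_t(v)$ for $|v|\le\sqrt t\log(1/t)$. The remaining $v$ contribute less than any power of $t$.

Fix a smooth $S:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $F_0=S(w/\delta^s-1)\nabla w$.

**Lemma A.1.** *Under Assumption II.1, smooth vector fields satisfy*
$$\|F\|_*^2\le C\sum_{j<r}\int(1+|x|)^C\,\frac{|D^jF|^2}{w}. \tag{9}$$
*Every target has $e(t)\le Ct^{-r}$ on $(0,T]$. If $p_0\in C^s$, then $\|\nabla w-F_0\|_*^2\le\delta^{s-2r-o(1)}$. If also $s\le r$, then $e(t)\le\delta^{s-2r-o(1)}$.*

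*Proof.* Expand each $\partial_{x_j}f$ in words $Y_{i_1}\cdots Y_{i_l}f$ with $l\le r$. Integrate by parts all letters except $Y_{i_l}$ and apply Cauchy–Schwarz. This gives (9).

Let $\Gamma=1+\sum_{j=1}^r(|D^jw|/w)^{1/j}$. Each component of $t^{j/2}D^jw/w$ is a conditional expectation of a fixed polynomial in a standard Gaussian vector. Jensen's inequality gives $\int\Gamma^qw\le C_qt^{-q/2}$ for $q\ge r$. The bound $e(t)\le Ct^{-r}$ follows from (9) and Hölder's inequality.

The derivatives of $\nabla w-F_0$ of order less than $r$ are at most $Cw\Gamma^r\mathbf 1_{w\le2\delta^s}$. For $0<\omega<1$, Hölder's inequality and the Gaussian tails of $w$ give
$$\int_{w\le2\delta^s}(1+|x|)^Cw\,\Gamma^{2r}\le C_\omega t^{-r}\Big(\int_{w\le2\delta^s}(1+|x|)^{C'}w\Big)^{1-\omega}\le C_\omega t^{-r}\delta^{s(1-\omega)^2}.$$
Since $\omega$ is arbitrary, this bounds $\|\nabla w-F_0\|_*$ as claimed.

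For $s\le r$, apply (9) to $\nabla w$. The region $w\le2\delta^s$ has just been treated. Its complement is bounded, and there (H) gives, for $j\le r$,
$$|D^jw|^2/w\le C\delta^{-j}|D^jw|\le C\delta^{-j}(1+\delta^{s-j})\le C\delta^{s-2r}.\qquad∎$$

*Proof of Lemma II.4.* Test the weak equation with a countable dense family of functions. For almost every $t$ and all $f\in C_c^\infty$, we obtain
$$-\int f\Delta p_t=\int\pi(T-t,\cdot)\cdot\nabla_cf\;p_t .$$
Cauchy–Schwarz gives the lower bound.

Conversely, let $J=[2^{-n-1}T,2^{-n}T]$. On space-time test functions, the functional $\nabla_c\varphi\mapsto-\int_J\int\varphi\Delta p_t$ has norm at most $(\int_Je)^{1/2}<\infty$ in $L^2(p_t\,dx\,dt)$. The Riesz theorem represents it by a feedback of energy at most $\int_Je$. Joining these feedbacks gives a reversing feedback. The lower bound forces equality almost everywhere. ∎

### B. Proof of Theorem IV.1

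**Part (a).** Fix a large $n$ and $t\in[\rho_n^2,2\rho_n^2]$. Since $|Z_n|\asymp(2^{-n}/R_n)^d$, the $n$th term of (6) has mass $M_n=\rho_n^{s+o(1)}$.

For $q\in Z_n$, put $\zeta_q(x)=z_{q_1}(x)-z_{q_1}(q)$. Let $\Theta$ be a cutoff that equals $1$ on the unit ball and is supported in the ball of radius $2$. Set
$$f=\sum_{q\in Z_n}\Theta\Big(\frac{x-q}{R_n}\Big)\zeta_q^2 .$$
Everywhere, $|\Delta f|+|\nabla_cf|\le C$. On the balls $|x-q|\le R_n$, (5) gives $\Delta f\ge1$ and $|\nabla_cf|\le CR_n^r$. These balls have total $p_t$-mass $M\ge M_n/2$.

The annuli $R_n\le|x-q|\le2R_n$ are at distance at least $R_n/2$ from $\operatorname{supp}p_0$. Their total mass is thus $O(e^{-cn^4})$, which is smaller than every power of $\rho_n$. Hence
$$\int f\Delta p_t=\int p_t\Delta f\ge M/2,\qquad\int|\nabla_cf|^2p_t\le CMR_n^{2r}.$$
It follows that $e(t)\ge cM_nR_n^{-2r}=\rho_n^{s-2r+o(1)}$.

For a general system with $m<d$, take $\zeta_q=\nu_q\cdot(x-q)$, where $\nu_q$ is a unit vector orthogonal to all $g_i(q)$. Then $|\nabla_cf|\le CR_n^2$ on the balls, and the same argument applies.

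**Part (b).** Put $\mu=k+1$, $\rho=\sqrt t$ and $\ell=\rho^{k/(k+2r-2)}$, so that $\rho\ll\ell\ll1$. Fix a nonzero $h\ge0$ in $C_c^\infty((1,2))$. Fix a cutoff $\Theta(y)$ equal to $1$ near $\operatorname{supp}\phi_2$. Set
$$f=\Theta(y)\,h\Big(\frac z\ell\Big)\,S\Big(\frac{z-\xi}\rho\Big)\,S\Big(\frac{z+\xi}\rho\Big).$$
This function is supported in
$$W=\{|\xi|\le z,\ \ell\le z\le2\ell,\ y\in\operatorname{supp}\Theta\}.$$
Let $W'=W\cap\{z-|\xi|\le\rho\}$ be the wall layer. Then $|W|\le C\ell^2$ and $|W'|\le C\ell\rho$.

The functions $z\pm\xi$ are Lipschitz on bounded sets, and $|D^jp_0|\le C(|z|+|\xi|)^{2\mu-j}$ for $j\le3$. Taking Gaussian moments gives
$$p_t\le C\ell^{2\mu},\qquad|\Delta p_t-\Delta p_0|\le C\rho\ell^{2\mu-3}\quad\text{on }W,$$
and $p_t\le C(\ell\rho)^\mu$ on $W'$.

Where $\nabla\Theta\ne0$, we have $p_t=O(e^{-c/t})$. Elsewhere, (5) gives $|\nabla_cf|\le C\ell^{r-2}$ on $W\setminus W'$, while $|\nabla_cf|\le C/\rho$ on $W'$. By the choice of $\ell$,
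$$\int|\nabla_cf|^2p_t\le C\big(\ell^{2\mu+2r-2}+\ell^{\mu+1}\rho^{k}\big)\le C\ell^{2\mu+2r-2}. \tag{10}$$

Both $p_0$ and $\nabla p_0$ vanish on $|\xi|=z$. Green's formula therefore gives
$$\int f\Delta p_t=\int_{|\xi|<z}h(z/\ell)\,\Delta p_0+O(\rho\ell^{2\mu-1})=\ell^{-2}\int_{|\xi|<z}p_0\,h''(z/\ell)\,|\nabla z|^2+o(\ell^{2\mu}).$$
On $W$ we have $|\nabla z|^2=1+x_r^2+O(\ell)$. Integrating in $\xi$ and $y$, we find for some $c>0$ that
$$\int f\Delta p_t=\ell^{2\mu}\Big(c\int h''(v)v^{2\mu+1}dv+o(1)\Big).$$
The last integral equals $2\mu(2\mu+1)\int h(v)v^{2\mu-1}dv>0$. With (10),
$$e(t)\ge c\ell^{2\mu+2-2r}=c\,t^{-k(r-2-k)/(k+2r-2)}.\qquad∎$$

### C. Tools for the upper bound

Let $B(x,\rho)$ be the set reachable from $x$ in time less than $\rho$ with $|u|\le1$. We use three published facts. They hold uniformly for $x$ in a compact set and small $\rho$.

- **(G1)** [13] $B(x,\rho)$ contains the Euclidean ball of radius $c\rho^r$ about $x$, and $|B(x,2\rho)|\le C|B(x,\rho)|$.
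- **(G2)** [12] For $B=B(x,\rho)$, we have $\int_B|f-f_B|^2\le C\rho^2\int_B|\nabla_cf|^2$, where $f_B$ is the mean of $f$ on $B$.
- **(G3)** [13], [14] Each point of $B(x,\rho)$ is reached from $x$ by a bounded number of flows of the fields $\pm g_i$, each lasting at most $C\rho$.

By (G3), one fixed long word $\Phi_u=e^{u_Ng_{i_N}}\circ\dots\circ e^{u_1g_{i_1}}$ satisfies $B(x,\rho)\subset\{\Phi_ux:|u|_\infty\le C\rho\}$.

The next lemma collects elementary facts about functions close to polynomials. Part (c) is the classical sublevel set estimate.

**Lemma A.2.** *Fix $\sigma,\sigma_1,\sigma_2\in(0,s]$. Let $Q=[-1,1]^N$, let $Q'\subset Q$ be a cube of side $\theta$, and let $K$ be sufficiently large.*

*(a) $\|h\|_{C^\sigma(Q)}\le C\theta^{-\sigma}\sup_{Q'}|h|+C[h]_\sigma$.*

*(b) For fixed $Q'$, there are a finite set $G\subset Q'$ and $c>0$ with the following property. If $[h_j]_{\sigma_j}\le c\|h_j\|_{C^{\sigma_j}(Q)}$ for $j=1,2$, then at some point of $G$ both inequalities $|h_j|\ge c\|h_j\|_{C^{\sigma_j}(Q)}$ hold.*

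*(c) Let $\|h\|_{C^\sigma[-1,1]}\le K^{2s}$ and $n<\sigma$. Suppose that at each point of an interval $I$, some derivative of order at most $n$ has modulus at least $K^{-2s}/2$. Then $\sup_E|h|\ge K^{-C}|E|^n$ for every $E\subset I$ of positive measure.*

*(d) Let $h\in C^\sigma[-1,1]$ satisfy $|h(0)|\ge c_0>0$ and $[h]_\sigma\le CK^{-3s}$. Put $I_\pm=\pm[1/(4K),1]$. There are integers $n_\pm\ge0$ such that $n_++n_-<\sigma$ and $\sup|h^{(n_++n_-)}|\ge c_0/2$. Moreover, at each point of $I_\pm$, some derivative of order at most $n_\pm$ has modulus greater than $K^{-2s}$.*

*Proof.* (a) Subtract the Taylor polynomial at the center of $Q'$. Then use scaling and the equivalence of norms on polynomials of degree less than $\sigma$.

(b) Take a grid $G$ on which no nonzero polynomial of degree at most $2s$ vanishes identically. By compactness, $\max_G|P_1P_2|\ge c_1\|P_1\|\|P_2\|$ for polynomials of degree less than $s$. Apply this to the Taylor polynomials of $h_1$ and $h_2$.

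(c) Split $I$ into at most $K^{C}$ intervals, on each of which one derivative, of order $j\le n$, has modulus at least $K^{-2s}/4$. One of them meets $E$ in measure at least $K^{-C}|E|$. Choose $j+1$ points of this intersection at mutual distances at least $cK^{-C}|E|$. Their divided difference equals $h^{(j)}/j!$ at an intermediate point, which gives the bound.

(d) Let $n_\pm$ be the largest $n\le\lceil\sigma\rceil$ such that, at some $v_\pm\in I_\pm$, all derivatives of order less than $n$ have modulus at most $K^{-2s}$. We have $v_+-v_-\ge1/(2K)$. By Newton's formula, a Hermite interpolant with at most $\lceil\sigma\rceil$ conditions at $v_\pm$ is bounded on $[-1,1]$ by $CK^s$ times its data.

Suppose $n_++n_-\ge\lceil\sigma\rceil$, and keep $\lceil\sigma\rceil$ of the conditions. The Taylor polynomial of $h$ at $0$ is its own interpolant, and its data are $O(K^{-2s})$. This gives $|h(0)|\le CK^{-s}$, a contradiction.

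Hence $n_++n_-<\sigma$. The remainder formula for the interpolant of $h$ gives $|h(0)|\le CK^{-s}+\sup|h^{(n_++n_-)}|$. The last claim follows from the maximality of $n_\pm$. ∎

### D. Proof of Theorem IV.2

By Lemma A.1 we may assume $2<s\le2r$. Put $b=\max\{b_*(r),b_0(s)\}$. Then $b\ge1-1/r$ and $b\ge r-s/2$. By Lemma A.1 again, it suffices to show that $\|F_0\|_*\le\delta^{-b-o(1)}$.

Fix $0<\omega<1/(2r)$ and put $K=\delta^{-\omega}$. Constants $c,C$ do not depend on $\omega$ or $t$, and $t$ is small depending on $\omega$. We write $X\lessapprox X'$ for $X\le K^CX'$.

#### 1) Local scales

Define
$$A=\max\Big\{w^{1-2/s},\ \max_{2\le|\alpha|<s}|\partial^\alpha w|^{2/|\alpha|}\,w^{1-2/|\alpha|}\Big\}.$$
The length $\sqrt{w/A}$ is a local scale of the kind used by Fefferman and Phong [15]. We have
$$A\le C,\qquad|\Delta w|\le CA,\qquad|\nabla w|\le C\sqrt{wA}. \tag{11}$$
For the last bound, expand $w\ge0$ by Taylor's formula at distance $\sqrt{w/A}$ in the direction $-\nabla w$.

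Let $x$ be a point with $\lambda:=w(x)\ge\delta^s$. Let $\ell$ be the largest number of the form $2^{-j}\delta^{1/r}$, $j\ge0$, such that $|w-\lambda|\le\lambda/2$ on $B(x,\ell)$. Put
$$a=\sup_{B(x,\ell)}A,\qquad\eta=\sqrt{\lambda/a},\qquad L=K\ell .$$
By (H), we have $\ell\ge c\delta$ and $\eta\ge c\delta$. Also $\delta\le L<1$. By (11) and the definition of $A$,
$$\eta^s\le C\lambda,\qquad|\partial^\alpha w|\le C\lambda\eta^{-|\alpha|}\ \text{ on }B(x,\ell)\quad(|\alpha|<s). \tag{12}$$

Put $\vartheta=s+1-\lceil s\rceil$ and $\kappa=K^{-4s/\vartheta}$. Suppose that $|\partial^\alpha w(x')|\le CK^s\lambda\eta^{-|\alpha|}$ for all $|\alpha|<s$. Taylor's formula then gives
$$|\partial^\alpha w(y')-\partial^\alpha w(x')|\le CK^{-3s}\lambda\eta^{-|\alpha|}\quad\text{for }|y'-x'|\le C\kappa\eta,\ |\alpha|<s. \tag{13}$$

Let $V_x$ be the open Euclidean ball of radius $\kappa\eta$ about $x$. For $y\in V_x$, Gronwall's lemma puts each point of $B(y,\ell)$ within $C\kappa\eta$ of $B(x,\ell)$. By (12) and (13),
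$$\lambda/4\le w\le2\lambda\quad\text{and}\quad A\le Ca\qquad\text{on }B(y,\ell),\ y\in V_x. \tag{14}$$

Call $x$ a *stopping point* if at least one of the following holds:
$$\text{(S1) }\ \ell=\delta^{1/r},\qquad\text{(S2) }\ \lambda\le K^{3s}L^s,\qquad\text{(S3) }\ aL^{2-2r}\le K\delta^{-2b}.$$
At a stopping point,
$$a\,\ell^{2-2r}\lessapprox\delta^{-2b}. \tag{15}$$
This is clear for (S1) and (S3). For (S2), note that
$$a\le C\min\{1,\lambda\delta^{-2}\}\lessapprox\min\{1,\ell^s\delta^{-2}\}.$$
If $s\le2r-2$, use $\ell\ge c\delta$. Otherwise use $\min\{1,X\}\le X^{(2r-2)/s}$.

#### 2) Escape from the other points

**Lemma A.3 (Escape).** *Suppose $x$ is not a stopping point. There is a concatenation $(\Psi_\tau)_{0\le\tau\le\bar\tau}$ of flows of the fields $\pm g_i$, with $\bar\tau\le2L$, such that for all $y\in V_x$,*
$$w(\Psi_{\bar\tau}y)\ge cK\lambda,\qquad A(\Psi_{\bar\tau}y)\ge ca,\qquad a^2L\int_0^{\bar\tau}\frac{d\tau}{w(\Psi_\tau y)}\lessapprox\delta^{-2b}. \tag{16}$$
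*For each value of $\ell$, the concatenation belongs to a fixed list of at most $C$ choices.*

*Proof.* **Step 1: a starting point.** Since (S1) fails, $|w-\lambda|>\lambda/2$ somewhere on $B(x,2\ell)$. Hence $\sup_{B(x,2\ell)}|Y_iw|\ge c\lambda/\ell$ for some $i$.

Choose $C_0\geq 1$ so that the points $\Phi_{C_0\ell u}x$, $u\in[-1,1]^N$, cover $B(x,2\ell)$. The function
$$u\mapsto\lambda^{-1}\ell\,(Y_iw)(\Phi_{C_0\ell u}x)$$
has supremum at least $c$. Its $C^{s-1}$ seminorm is at most $C\ell^s/\lambda\le CK^{-3s}$, because (S2) fails. Apply Lemma A.2(b) on the cube $|u|_\infty\le1/(2NC_0)$. It gives a point of $B(x,\ell)$ where $|Y_iw|\ge c\lambda/\ell$. By (12), $\eta\le C\ell$.

Some term in the definition of $A$ is at least $a/2$ at a point of $B(x,\ell)$. If it belongs to a multi-index $\alpha$, put $k=|\alpha|$ and $\tilde w=\partial^\alpha w$. If it is $w^{1-2/s}$, put $k=s$ and $\tilde w\equiv1$. In both cases,
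$$\sup_{B(x,\ell)}|\tilde w|\asymp\lambda\eta^{-k},\qquad A\ge|\tilde w|^{2/k}w^{1-2/k},\qquad|\tilde w|\le C\delta^{-k}w\ \text{ on }\{w\ge\delta^s\}. \tag{17}$$
When $k=s$, the statements about $\tilde w$ below are trivial, with $\tilde n_\pm=0$.

The function $\lambda^{-1}\eta^k\tilde w(\Phi_{C_0\ell u}x)$ has $C^{s-k}$ seminorm at most $C\eta^k\ell^{s-k}/\lambda\le CK^{-3s}$. Apply Lemma A.2(b) to both functions together. We obtain a concatenation $\Phi$, of duration at most $\ell/2$ and from a finite list, such that
$$|Y_iw(\Phi x)|\ge c\lambda/\ell,\qquad|\tilde w(\Phi x)|\ge c\lambda\eta^{-k}. \tag{18}$$

**Step 2: restriction to flow lines.** For $y\in V_x$ and $|v|\le1$, put
$$\gamma_y(v)=e^{Lvg_i}\Phi y,\qquad h_y=\lambda^{-1}w\circ\gamma_y,\qquad\tilde h_y=\lambda^{-1}\eta^k\,\tilde w\circ\gamma_y .$$
For every $|\alpha|<s$, the function $\lambda^{-1}\eta^{|\alpha|}(\partial^\alpha w)\circ\gamma_y$ has $C^{s-|\alpha|}$ seminorm at most $CL^s/\lambda\le CK^{-3s}$. For $y=x$, it is bounded by $C$ on $|v|\le1/(4K)$, by (12). By Lemma A.2(a), its full norm on $[-1,1]$ is then at most $CK^s$.

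Thus (13) applies along $\gamma_x$. Using Lemma A.2(a) once more,
$$\|h_y-h_x\|_{C^s}+\|\tilde h_y-\tilde h_x\|_{C^{s-k}}\le CK^{-3s}. \tag{19}$$

**Step 3: the side with fewer zeros.** Lemma A.2(d) gives integers $n_\pm$ for $h_x$ and $\tilde n_\pm$ for $\tilde h_x$. Since $\|w\|_{C^s}\le C$, we have $|h_x^{(j)}|\le CL^j/\lambda$ for $j<s$, and similarly for $\tilde h_x$. Therefore
$$\lambda\le CL^{n_++n_-},\qquad\lambda\eta^{-k}\le CL^{\tilde n_++\tilde n_-}.$$
Choose the sign that minimizes $\mu_\pm=(1-2/k)n_\pm+(2/k)\tilde n_\pm$. Write $I,n,\tilde n,\mu$ for the objects with that sign. Since $a=\lambda^{1-2/k}(\lambda\eta^{-k})^{2/k}$, we get
$$a\le CL^{\mu_++\mu_-}\le CL^{2\mu}. \tag{20}$$

**Step 4: the endpoint.** By (18), $|h_x'(0)|\ge cK$ and $|\tilde h_x(0)|\ge c$. Apply Lemma A.2(b) on $I\cap\{|v|\ge1/2\}$. It gives a point $v_0$, from a fixed finite set, with $h_x(v_0)\ge cK$ and $|\tilde h_x(v_0)|\ge c$.

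Let $\Psi$ follow $\Phi$ and then the flow line up to $v_0$. The first two claims in (16) follow from (19) and (17).

**Step 5: the integral along the path.** Fix $y\in V_x$. By (19), at each $v\in I$ there is $j\le n$ with $|h_y^{(j)}(v)|\ge K^{-2s}/2$. At $\gamma_y(v)$ this means
$$|Y_i^jw|\ge\tfrac12K^{-2s}\lambda L^{-j}\ge\tfrac12K^s\delta^{s-j}.$$
By (H), it follows that $w\ge\delta^s$ on $\gamma_y(I)$.

Suppose $w\circ\gamma_y$ takes a value in $[\Lambda,2\Lambda)$ on $I$. Let $\theta$ be the measure of $\{v\in I:w(\gamma_y(v))\le4\Lambda\}$. By (H), $c\delta/L\le\theta\le1$. Lemma A.2(c) and (17) give
$$\theta^{n}\lessapprox\Lambda/\lambda,\qquad\theta^{\tilde n}\lessapprox(\eta/\delta)^k\Lambda/\lambda .$$
Raise these to the powers $1-2/k$ and $2/k$ and multiply. The result is $a\delta^2\theta^\mu\lessapprox\Lambda$, so
$$\theta/\Lambda\lessapprox a^{-1}\delta^{-2}(L/\delta)^{(\mu-1)_+}.$$
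Sum over the $O(\log(1/\delta))$ dyadic values of $\Lambda$. The part of the path before $I$ lies in $B(y,\ell)$, where $w\ge\lambda/4\ge ca\delta^2$. Altogether,
$$a^2L\int_0^{\bar\tau}\frac{d\tau}{w(\Psi_\tau y)}\lessapprox a\,(L/\delta)^{2+(\mu-1)_+}. \tag{21}$$

**Step 6: the exponent.** If $\mu\le1$, the right side of (21) is $\lessapprox\delta^{-2+2/r}\le\delta^{-2b}$.

Otherwise put $q=\mu+1$. Since (S3) fails, (20) gives $L^{2(r-q)}\le\delta^{2b}$. Hence $q<r$ and $L\le\delta^{b/(r-q)}$. By (20) again,
$$a(L/\delta)^q\le CL^{3q-2}\delta^{-q}\le C\delta^{\,b(3q-2)/(r-q)-q}.$$
The last exponent is at least $-2b$ exactly when $b\ge q(r-q)/(q+2r-2)$. This holds because $b\ge b_*(r)$. ∎

#### 3) Induction on the density level

Put $H=\kappa^{-1}\log^3(1/\delta)$, so that $H\lessapprox1$. For $\Lambda\ge\delta^s$, let $\mathcal N(\Lambda)$ be the supremum of $\|F\|_*$ over smooth fields $F$ with
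$$\operatorname{supp}F\subset\{w\ge\Lambda\},\qquad|F|\le\sqrt{wA},\qquad|\operatorname{div}F|\le HA .$$
By (11), $\|F_0\|_*\le C\mathcal N(\delta^s)$. We claim that
$$\mathcal N(\Lambda)\le K^C\delta^{-b}+C\log^3(1/\delta)\,\mathcal N(K^{1/2}\Lambda). \tag{22}$$

**Decomposition.** Sort the points of $\{w\ge\Lambda\}$ into classes. Points in one class have the same $\ell$, $\lfloor\log_2\lambda\rfloor$ and $\lfloor\log_2a\rfloor$. They are either all stopping points or all have the same concatenation in Lemma A.3. There are at most $C\log^3(1/\delta)$ classes.

For each class $E_j$, fix representative values $\lambda_j,a_j,\eta_j$ and put $U_j=\bigcup_{x\in E_j}V_x$. Number the classes so that $\eta_j$ is nonincreasing. Choose smooth $0\le\phi_j\le1$, equal to $1$ on $E_j$ and supported in $U_j$, with $|\nabla\phi_j|\le C/(\kappa\eta_j)$.

A field $F$ as above is the sum of the fields $F^j=\phi_j\prod_{i<j}(1-\phi_i)\,F$. By (14) and the ordering of the classes,
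$$|F^j|\le C\sqrt{\lambda_ja_j},\qquad|\operatorname{div}F^j|\le CHa_j. \tag{23}$$
Fix a class and drop the subscript $j$. Let $f$ satisfy $\int|\nabla_cf|^2w\le1$.

**Stopping classes.** Take a maximal $(\ell/2)$-separated set $\{y_q\}\subset U$ in the control distance. By (G1), the balls $B_q=B(y_q,\ell)$ have bounded overlap. Also by (G1), there is a smooth partition of unity $\psi_q$ on $U$ with $\operatorname{supp}\psi_q\subset B_q$ and $|\nabla\psi_q|\le C\ell^{-r}$. By (G2), (14) and (23),
$$\Big|\int F^j\cdot\nabla f\Big|=\Big|\sum_q\int\operatorname{div}(\psi_qF^j)\,(f-f_{B_q})\Big|\le C\big(\ell^{-r}\sqrt{\lambda a}+Ha\big)\,\ell\,\lambda^{-1/2}.$$
The square of the right side is at most $C(a\ell^{2-2r}+H^2a\ell^2\eta^{-2})$. This is $\lessapprox\delta^{-2b}$, by (15) and the bounds $a\le C$, $\eta\ge c\delta$ and $\ell\le\delta^{1/r}$.

**Other classes.** Let $\Psi=\Psi_{\bar\tau}$, and define $F'$ by $F'(\Psi y)=D\Psi(y)F^j(y)/\det D\Psi(y)$. Then $(\operatorname{div}F')\circ\Psi=\operatorname{div}F^j/\det D\Psi$, and
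$$\int F^j\cdot\nabla f=\int F'\cdot\nabla f+\int(\operatorname{div}F^j)\,(f\circ\Psi-f).$$
The maps $\Psi_\tau$ are uniformly bi-Lipschitz on the compact set in question. By (16) and (23), $F'/C$ is admissible in the definition of $\mathcal N(K^{1/2}\Lambda)$. By Cauchy–Schwarz and (16), the last integral is bounded in modulus by
$$CHa\int_U\int_0^{\bar\tau}|\nabla_cf|(\Psi_\tau y)\,d\tau\,dy\le CH\Big(a^2L\sup_{y\in U}\int_0^{\bar\tau}\frac{d\tau}{w(\Psi_\tau y)}\Big)^{1/2}\lessapprox\delta^{-b}.$$
Summing over the classes proves (22).

**Conclusion.** We have $\mathcal N(\Lambda)=0$ once $\Lambda>\sup w$. Starting from $\Lambda=\delta^s$, this happens after at most $2s/\omega+2$ applications of (22). The accumulated powers of $\log(1/\delta)$ are at most $K$ for small $t$. Hence $\mathcal N(\delta^s)\le\delta^{-b-C\omega}$, with $C$ independent of $\omega$. Letting $\omega\to0$ gives $e(t)\le\delta^{-2b-o(1)}=t^{-b-o(1)}$. ∎
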